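# An Exact Excitation Test for Gradient Parameter Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much the gradient estimator of a linear regression model learns from an arbitrary bounded regressor. A deflation procedure, built from window Gramians, their dominant eigenvectors and plane rotations, turns a regressor with $n$ rows into at most $n$ regressors of decreasing dimension. The number $r$ of those with infinite energy is called the excitation rank. In the noise-free case, the initial errors that converge to zero form a subspace of dimension exactly $r$. Hence $r=n$ is necessary and sufficient for convergence from every initial estimate. The same signals decide robustness. For $1\le p\le2$, the estimate stays bounded under every noise in $L^{p/(p-1)}$ if and only if each of them satisfies one scalar integral inequality. Both tests extend to consensus-based gradient learning over uniformly strongly connected, time-varying directed graphs. Partial persistent excitation is recovered as a special case. An example with three parameters shows that no condition invariant under linear changes of the regressor can characterize convergence.

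## I. Introduction

The gradient law is the basic parameter estimator of adaptive control, system identification and adaptive filtering. For a bounded regressor, its error system is uniformly exponentially stable exactly when the persistent excitation (PE) condition holds [2], [3]. Many regressors are not PE, and it is then necessary to ask what the estimator still learns and whether noise can drive it away.

Several relaxations of PE address the first question. Barabanov and Ortega [4] and Praly [5] allowed the window length and the excitation level to vary. In [4], necessary conditions and a sufficient condition for convergence were obtained, and the latter was shown not to be necessary. For the stochastic gradient algorithm, convergence has been tied to the growth of the condition number of the accumulated Gramian [6], [7]. These conditions do not decide convergence for every regressor. An exact criterion exists for the Kaczmarz iteration [8], but it involves inverting an infinite triangular matrix, which amounts to running the iteration. Dynamic regressor extension and mixing [9] obtains an exact scalar condition by changing the estimator.

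Another line of work separates the excited directions from the others [10], [11]. Cao *et al.* [1] formulated partial persistent excitation (PPE), under which the regressor is PE in a fixed subspace and has no component outside it. On this basis they developed least squares and distributed estimators. A general regressor need not have such a subspace, because its excited directions may turn, fade and return on unrelated time scales.

Regarding noise, Sethares *et al.* [12] showed that decaying excitation can make the estimate drift without bound. In contrast, projections onto finitely many affine subspaces have bounded orbits in any order [13], [14], and their noise-free displacements are summable [15]. Distributed gradient laws have been analyzed under cooperative PE conditions [16], [17].

This paper extends the subspace viewpoint of [1] to every bounded regressor and makes it exact for the gradient law. The contributions are as follows.

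1. An excitation rank $r$ is computed from the regressor, without solving the estimator equation. The noise-free gradient law learns exactly $r$ dimensions (Theorem 1). This gives a necessary and sufficient condition for the convergence problem of [4].
2. The same computation decides robustness to each noise class from $L^2$ to $L^\infty$. Robustness is also shown to be equivalent to a uniform $L^p$ bound on the noise-free prediction error (Theorem 2).
3. A consensus gradient law on a uniformly strongly connected directed graph converges, or tolerates a noise class, exactly when the pooled regressor passes the corresponding test (Theorem 3).

The construction borrows the parallel frames of Kato [18] and Bishop [19]. The proof of Theorem 2 uses an induction over excited dimensions in the spirit of [13], [15], with moving subspaces in place of finitely many fixed ones. The network proof uses a weighted variance, as in [20].

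Section II states the problem. Sections III and IV treat one estimator and a network, respectively. Section V gives applications, and Section VI concludes. The proofs are collected in Section VII.

### Notation

The Euclidean or Frobenius norm is $|\cdot|$, and the spectral norm is $\|\cdot\|$. The $L^p$ norm on an interval $\mathcal I$ is $\|\cdot\|_{p,\mathcal I}$, and $p^*=p/(p-1)$, with $1^*=\infty$. Stacked and block diagonal matrices are written $\mathrm{col}(\cdot)$ and $\mathrm{diag}(\cdot)$. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the vector of ones. Positive constants $C$ and $c$ may change between lines, but never depend on the time interval, the initial state or the noise. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Preliminaries

### A. Problem Formulation

Consider the model and the gradient law

$$z=\phi^\top\theta+\varepsilon,\qquad \dot{\hat\theta}=\phi K\big(z-\phi^\top\hat\theta\big), \tag{1}$$

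where $\theta\in\mathbb R^n$ is constant. Throughout, $\phi(t)\in\mathbb R^{n\times m}$ and $K(t)\in\mathbb R^{m\times m}$ are given measurable signals on $[0,\infty)$ with

$$|\phi|\le b,\qquad K+K^\top\ge2\kappa I,\qquad \|K\|\le1/\kappa \tag{2}$$

for some $b,\kappa>0$. Scalar gains and the usual normalizations are included. A constant gain matrix $\Gamma>0$ multiplying the update is covered by using the regressor $\Gamma^{1/2}\phi$ and the parameter $\Gamma^{-1/2}\theta$.

The error $\tilde\theta=\hat\theta-\theta$ satisfies

$$\dot{\tilde\theta}=-\phi K\phi^\top\tilde\theta+\phi K\varepsilon. \tag{3}$$

Let $X(t,s)$ be the transition matrix of (3), and let $\sigma_l(t,s)$ be its $l$th smallest singular value.

A *free solution* solves $\dot x=-\phi K\phi^\top x$, and its norm is nonincreasing. An *adjoint solution* solves $\dot x=\phi K^\top\phi^\top x$. It has the form $x(s)=X(t,s)^\top x(t)$, and its norm is nondecreasing. In both cases, differentiating $|x|^2$ gives

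$$2\kappa\int_{\mathcal I}|\phi^\top x|^2\le\sup_{\mathcal I}|x|^2. \tag{4}$$

**Definition 1 (PPE [1]).** The regressor is PPE with lack of persistency of order $q$ if there are $T,k_a,k_b>0$ and an orthogonal projection $\varPhi$ of rank $n-q$ such that $k_a\varPhi\le\int_t^{t+T}\phi\phi^\top\le k_b\varPhi$ for all $t\ge0$.

No such condition is assumed below.

**Problem 1.** From the regressor alone, determine:

1. how many dimensions of the error converge to zero without noise;
2. which noise classes $L^{p^*}$, $1\le p\le2$, leave the estimate bounded;
3. the same two properties for a network of estimators.

### B. Directed Communication Graph

A network has $N\ge2$ nodes and bounded measurable weights $a_{ij}(t)\ge0$, with $a_{ii}=0$. A positive $a_{ij}$ means that node $i$ hears node $j$. The adjacency matrix is $\mathcal A=[a_{ij}]$, and the Laplacian is $\mathcal L=\mathrm{diag}(\mathcal A\mathbf 1)-\mathcal A$.

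The graph is *uniformly strongly connected* if there are $T,\delta>0$ such that, for every $t$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected graph. It need not be balanced.

### C. Supporting Lemma

The following fact is standard.

**Lemma 1.** Let $Y(t,s)$ be the transition matrix of $\dot y=-\mathcal Ly$ on a uniformly strongly connected graph. There is a vector $\xi(s)$ with $\mathbf 1^\top\xi=1$, $\xi_i\ge c$ and $\dot\xi^\top=\xi^\top\mathcal L$ such that
$$\|Y(t,s)-\mathbf 1\xi(s)^\top\|\le Ce^{-c(t-s)},\qquad t\ge s.$$

A short proof is included in Section VII-A.

## III. Gradient Learning Under Arbitrary Excitation

### A. Deflate the Regressor

The procedure removes the dominant direction of the regressor, one window at a time. Two things are passed to the next level: the remaining part of the regressor, and the motion of the removed direction.

Set $\psi_1=\phi$, and call the intervals $[k,k+1)$, $k=0,1,\dots$, the windows of level $0$. Suppose that $\psi_l$, which has $n-l+1$ rows, has been constructed. If $l=n+1$ or $\psi_l\in L^2[0,\infty)$, stop. Otherwise, perform the following three operations.

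**1) Form windows.** Divide $[0,\infty)$ into successive level-$l$ windows $J_j=[t_j,t_{j+1})$, $j\ge0$. Each is the shortest union of consecutive level-$(l-1)$ windows on which $\int|\psi_l|^2\ge1$. Put

$$W_j=\int_{J_j}\psi_l\psi_l^\top .$$

Let $d_j$ be a unit eigenvector for the largest eigenvalue of $W_j$, with signs chosen so that $d_{j-1}^\top d_j\ge0$.

**2) Follow the dominant direction.** For $j\ge1$, let $\alpha_j\in[0,\pi/2]$ be the angle between $d_{j-1}$ and $d_j$. If $\alpha_j>0$, write $d_j=d_{j-1}\cos\alpha_j+\nu_j\sin\alpha_j$ and put
$$S_j=\alpha_j(\nu_jd_{j-1}^\top-d_{j-1}\nu_j^\top).$$
If $\alpha_j=0$ or $j=0$, put $S_j=0$. Start from any orthogonal matrix $[v_l(0)\ \ U_l(0)]$ with first column $d_0$, and define

$$[v_l(t)\ \ U_l(t)]=e^{\min\{t-t_j,1\}S_j}\,[v_l(t_j)\ \ U_l(t_j)],\qquad t_j\le t\le t_{j+1}. \tag{5}$$

This plane rotation carries $d_{j-1}$ to $d_j$ during the first time unit of $J_j$. Let $\chi_l$ be the indicator of these first time units, and let $\dot v_l$ denote the right derivative.

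**3) Remove it.** Define

$$\psi_{l+1}=U_l^\top\,[\,\psi_l\ \ \dot v_l\,]. \tag{6}$$

**Definition 2 (Excitation Rank).** The excitation rank $r\in\{0,\dots,n\}$ is the number of completed levels. Thus $\psi_1,\dots,\psi_r$ have infinite energy, while $\psi_{r+1}$ has finite energy or has no rows.

For $1\le l\le r+1$, write
$$\rho_l=|\psi_l|,\qquad E_l(s,t)=\int_s^t\rho_l^2,$$
with $\rho_{n+1}=0$. For $0\le l\le r$, write
$$V_l=U_1\cdots U_l,\qquad P_l=I-V_lV_l^\top,$$
with $V_0=I$. The columns of $V_l$ are orthonormal, so $P_l(t)$ is an orthogonal projection of rank $l$.

By (6), $\rho_{l+1}^2\le\rho_l^2+3\chi_l$. Grouping windows adds at most one to the bound on their energy. Induction therefore gives, with $\beta=b^2+4n$,

$$\rho_l^2\le\beta,\qquad 1\le\int_J\rho_l^2\le\beta\quad\text{on every level-}l\text{ window }J. \tag{7}$$

The analysis rests on a property of curves that move along the regressor. A *level-$l$ path* on a compact interval $\mathcal I$ is an absolutely continuous $x$, together with a bounded measurable $u$, such that $\dot x=\psi_lu$. Its *cost* is the function $h=|u|+|\psi_l^\top x|$.

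**Lemma 2.** Let $1\le l\le r$ and $1\le p\le2$. Suppose that $\int_J\rho_l^p\le B_1$ on every level-$l$ window. For a level-$l$ path, put
$$a=v_l^\top x,\qquad x^+=U_l^\top x,\qquad u^+=\mathrm{col}(u,-\chi_la).$$
Then $(x^+,u^+)$ is a level-$(l+1)$ path, and its cost $h^+$ satisfies

$$\sum_J\sup_{J\cap\mathcal I}|a|^p+\int_{\mathcal I}(h^+)^p\le C\Big(\int_{\mathcal I}h^p+\sup_{\mathcal I}|x|^p\Big). \tag{8}$$

The sum runs over the level-$l$ windows that meet $\mathcal I$, and $C$ depends only on $n,b,B_1$.

For $p=2$, the hypothesis always holds by (7). This has the following consequence.

**Lemma 3.** There is $C_0\ge1$, depending only on $n,b,\kappa$, such that every free or adjoint solution on $\mathcal I=[s,t]$ satisfies

$$\sum_{J\text{ of level }l}\ \sup_{J\cap\mathcal I}|P_lx|^2\le C_0\sup_{\mathcal I}|x|^2,\qquad 1\le l\le r, \tag{9}$$

$$|V_l(t)^\top x(t)-V_l(s)^\top x(s)|\le C_0\sqrt{E_{l+1}(s,t)}\,\sup_{\mathcal I}|x|,\qquad 0\le l\le r. \tag{10}$$

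Both lemmas are proved in Section VII-B.

### B. Determine What Is Learned

**Theorem 1.** Assume (2) and $\varepsilon=0$. Let $r$ be the excitation rank of $\phi$.

1. For every initial estimate, $P_r(t)\tilde\theta(t)\to0$.
2. At every initial time, the initial errors for which $\tilde\theta(t)\to0$ form a subspace of dimension exactly $r$. In particular, $\hat\theta(t)\to\theta$ from every initial estimate if and only if $r=n$.
3. With constants depending only on $n,b,\kappa$, for all $t\ge s\ge0$,

$$\sigma_l(t,s)\le Ce^{-cE_l(s,t)},\qquad 1\le l\le r, \tag{11}$$

$$\sigma_l(t,s)\ge1-C\sqrt{E_l(s,t)},\qquad 1\le l\le\min\{r+1,n\}. \tag{12}$$

4. If $r\ge1$, every error that converges to zero satisfies $|\tilde\theta(t)|\le C_\phi e^{-cE_r(s,t)}|\tilde\theta(s)|$ for $t\ge s$, where $C_\phi$ may depend on the regressor.

The proof is given in Section VII-C.

**Remark 1.** The theorem holds for every choice left open in the construction, so $r$ does not depend on those choices. For $l\le r$, the energy $E_l$ has a direct meaning. A restarted estimator needs $E_l\ge c$ to halve its error on an $l$-dimensional subspace, and $E_l\ge C$ is enough. No lower bound matching (11) on long intervals is claimed.

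**Remark 2.** The convergence test extends to two further settings.

For a locally square integrable regressor, use the time $\tau=\int_0^t(1+|\phi|^2)$. The noise-free equation keeps its form, with the bounded regressor $\phi/\sqrt{1+|\phi|^2}$.

For the discrete law $x_{k+1}=(I-\phi_k\phi_k^\top)x_k$ with vectors satisfying $|\phi_k|^2\le2-\delta$, $\delta>0$, hold $\phi_k$ on $[k,k+1)$. The linear interpolation of $x_k$ is a level-1 path with $u=-\phi_k^\top x_k$ and $h\le2|u|$. Moreover, $\delta|u|^2\le|x_k|^2-|x_{k+1}|^2$. Thus (9)–(10) hold for it, and Steps 1 and 2 of Section VII-C apply at integer times. The iteration converges to zero from every initial time and state if and only if $r=n$.

### C. Determine Which Noise Is Tolerated

**Theorem 2.** Assume (2), and let $1\le p\le2$. The following statements are equivalent.

1. The estimate is bounded for every noise $\varepsilon\in L^{p^*}[0,\infty)$.
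2. There is $C$ such that, without noise, $\int_s^\infty|\phi^\top\tilde\theta|^p\le C|\tilde\theta(s)|^p$ for every initial time $s$ and initial error.
3. There is $B$ such that

$$\int_s^t\rho_l^p\le B\Big(1+\int_s^t\rho_l^2\Big)\qquad\text{for all }t\ge s\ge0,\quad 1\le l\le r+1. \tag{13}$$

The proof is given in Section VII-D. At level $r+1$, condition (13) says that $\rho_{r+1}\in L^p$. For $p=1$, the theorem says that bounded noise cannot cause drift exactly when the noise-free trajectories from unit errors have uniformly bounded length. In that case, two fixed subspaces necessarily appear.

**Corollary 1.** Assume (2), and suppose that (13) holds with $p=1$. Then $P_r(t)$ converges to an orthogonal projection $\varPhi$ of rank $r$. For every bounded noise, $(I-\varPhi)\hat\theta(t)$ converges, and
$$\limsup_{t\to\infty}|\varPhi\tilde\theta(t)|\le C\limsup_{t\to\infty}|\varepsilon(t)|.$$

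The proof is given in Section VII-E.

**Remark 3.** Under PPE with $K=I$, the free system is uniformly exponentially stable on the PE subspace and constant on its orthogonal complement. The results above then give $r=n-q$ and (13) for every $p\in[1,2]$. The limit in Corollary 1 is the projection of Definition 1.

## IV. Distributed Gradient Learning Under Arbitrary Excitation

Node $i$ measures $z_i=\phi_i^\top\theta+\varepsilon_i$, where $\phi_i(t)\in\mathbb R^n$ is bounded and measurable. The nodes run the consensus gradient law

$$\dot{\hat\theta}_i=\gamma_i\phi_i(z_i-\phi_i^\top\hat\theta_i)-\sum_{j=1}^Na_{ij}(t)(\hat\theta_i-\hat\theta_j) \tag{14}$$

with arbitrary constants $\gamma_i>0$. Let $\tilde\Theta$ stack the $N$ errors, and define the pooled regressor $\phi=[\phi_1\ \cdots\ \phi_N]$. The pooled regressor is needed only for the analysis.

**Theorem 3.** Suppose that the graph is uniformly strongly connected. Let $r$ be the excitation rank of the pooled regressor.

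1. Without noise, the initial errors for which $\tilde\Theta(t)\to0$ form a subspace of codimension $n-r$ in $\mathbb R^{nN}$. Thus all nodes learn $\theta$ from all initial estimates if and only if $r=n$. In that case,
$$|\tilde\Theta(t)|\le Ce^{-cE_n(s,t)}|\tilde\Theta(s)|,\qquad t\ge s.$$
2. For $1\le p\le2$, all estimates are bounded under all noises $\varepsilon_i\in L^{p^*}$ if and only if the pooled regressor satisfies (13).

The proof is given in Section VII-F.

**Remark 4.** If each $\phi_i$ is PPE with projection $\varPhi_i$, the pooled regressor is PPE and $r=\operatorname{rank}\sum_i\varPhi_i$. The condition $r=n$ is then the complementary PPE condition of [1], although (14) differs from the protocol used there.

## V. Applications

The last deflation can always be replaced by an eigenvalue computation.

**Proposition 1.** Let $n\ge2$ and $r\ge n-1$, and let $W_j$ be the $2\times2$ window Gramians of level $n-1$. Then $r=n$ if and only if

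$$\sum_{j\ge1}\lambda_{\min}(W_{j-1}+W_j)=\infty. \tag{15}$$

The proof is given in Section VII-G. For two parameters, convergence is therefore equivalent to $\phi\notin L^2$ together with (15) for the Gramians of $\phi$ itself.

The examples use the following calculation. Let $\phi$ equal a vector $f_k$ on $[k,k+1)$, where $1\le|f_k|\le b$ and $f_{k-1}^\top f_k\ge0$. Each unit interval is a level-1 window, and one may take $d_k=f_k/|f_k|$. By (5), the vector $\delta_k=U_1^\top\dot v_1$ is constant on this interval, and $|\delta_k|=\alpha_k$. If $\alpha_k>0$, then
$$U_1^\top f_k=|f_k|\,\frac{\sin((k+1-t)\alpha_k)}{\alpha_k}\,\delta_k,$$
and otherwise $U_1^\top f_k=0$. Hence

$$\delta_k\delta_k^\top\le\psi_2\psi_2^\top\le(1+b^2)\,\delta_k\delta_k^\top\qquad\text{on }[k,k+1). \tag{16}$$

### A. Application 1: A Regressor That Slows Down

Let $n=2$, and let the unit vector $f_k$ turn through the angle $k^{-a}$ at step $k\ge1$, where $a>0$. Then $\rho_1=1$, and (16) gives $\rho_2\asymp k^{-a}$. The noise-free estimator converges from every initial estimate exactly when $a\le1/2$.

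For $p<2$, a signal that tends to zero satisfies (13) exactly when it belongs to $L^p$. Hence every noise in $L^{p^*}$ is tolerated exactly when $a>1/p$.

### B. Application 2: Cooperation Can Cause Drift

Let two nodes have the regressors $\mathrm{col}(\cos\omega_k,\pm\sin\omega_k)$ on $[k,k+1)$, where $\omega_k=\tfrac12(k+1)^{-a}$ and $a>0$. Each regressor turns through a finite total angle. Each node alone therefore learns one dimension and tolerates all bounded noise.

The pooled Gramians are $2\,\mathrm{diag}(\cos^2\omega_k,\sin^2\omega_k)$. Their dominant direction is constant, so $\rho_2=\sqrt2\sin\omega_k$. Theorem 3 gives the following behavior.

| Exponent | Network learns all of $\theta$ without noise | Network tolerates all bounded noise |
|---|---|---|
| $0<a\le1/2$ | yes | no |
| $1/2<a\le1$ | no | no |
| $a>1$ | no | yes |

### C. Application 3: Why a Moving Frame Is Needed

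Let $n=3$, and construct unit vectors $f_k$ in cycles. Cycle $i$ starts at $\mathbf e_1$ and goes twice around the spherical triangle $\mathbf e_1\mathbf e_2\mathbf e_3$, using $2^i$ equal steps on each side. It ends with two large steps, to $\mathbf e_2$ and back to $\mathbf e_1$.

By (16), the small steps contribute finite total energy to $\psi_2$. The two large steps of a cycle have parallel vectors $\delta_k$, and their rotations cancel. Formula (5) is parallel transport on the sphere, so each lap rotates $U_1$ through the enclosed area $\pi/2$. Two laps rotate it through $\pi$. The vectors $\delta_k$ of all large steps therefore lie on one line. The component of $\psi_2$ normal to that line has finite energy, so (15) fails and $r=2$.

Now use the regressor $A\phi$, where $A=I+\mathbf 1\mathbf 1^\top/10$. Its direction follows a spherical triangle strictly inside the first one. Two laps rotate the frame through a fixed angle in $(0,\pi)$. The small steps still have finite total energy.

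Each large step has angle $\arccos(23/123)>1$, and so ends a level-2 window. In late cycles, the last large step of one cycle and the first of the next thus lie in consecutive windows. Their vectors $\delta_k$ span lines at a fixed nonzero angle. Hence (15) holds and $r=3$.

The noise-free law (1) therefore converges from every initial estimate for $A\phi$, but not for $\phi$. Conditions such as PE, PPE and $\lambda_{\min}\int_0^t\phi\phi^\top\to\infty$ are unchanged when $\phi$ is multiplied by an invertible matrix. No condition with that invariance can characterize convergence for three parameters.

## VI. Conclusion

Every bounded regressor has an excitation rank, and this rank is the exact number of dimensions learned by the noise-free gradient law. The deflated regressors also bound the speed of learning and decide which $L^{p^*}$ noises are tolerated. The same tests govern consensus gradient learning on uniformly strongly connected directed graphs.

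Like PE, the tests concern the whole time axis and cannot be settled from a finite record. Their constants have not been optimized. Dynamic error models and time-varying gain matrices in the parameter space, including least squares gains, are not covered.

## VII. Appendix

### A. Proof of Lemma 1

Let $D$ bound the diagonal entries of $\mathcal L$. Since $DI-\mathcal L$ is entrywise nonnegative and $\mathcal L\mathbf 1=0$, the matrix $Y(t,s)$ is stochastic. The Peano–Baker series gives, entrywise,
$$Y(t+T,t)\ge e^{-DT}\Big(I+\int_t^{t+T}\mathcal A\Big).$$

By strong connectivity, each such factor extends the set reached from a given node along an edge of weight at least $\delta e^{-DT}$, until all nodes are reached. Hence all entries of $Y(s+(N-1)T,s)$ are at least some $c_0>0$ independent of $s$.

Such a matrix reduces the spread of a vector's entries by the factor $1-c_0$, and no stochastic matrix enlarges their range. Column $i$ of $Y(t,s)$ therefore converges exponentially to $\xi_i(s)\mathbf 1$, with $\xi_i\ge c_0$ and $\sum_i\xi_i=1$. Differentiating $\xi(s)^\top=\xi(t)^\top Y(t,s)$ in $s$ completes the proof. ∎

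### B. Proofs of Lemmas 2 and 3

The level index is omitted in Steps 1–3.

**Step 1: Identify the new path.** During a rotation, $S_j=\dot vv^\top-v\dot v^\top$. Consequently,

$$\dot U=-v\dot v^\top U,\qquad v^\top\dot v=0,\qquad \dot v=\chi\dot v. \tag{17}$$

Thus $\dot x^+=U^\top\psi u-U^\top\dot v\,a=\psi_{l+1}u^+$. Since $Ux^+=x-va$,
$$\psi_{l+1}^\top x^+=\mathrm{col}\big(\psi^\top x-\psi^\top va,\ \dot v^\top x\big).$$
With $A_j=\sup_{J_j\cap\mathcal I}(|a|+|\dot v^\top x|)$, it follows that

$$h^+\le h+(\rho+\chi)A_j\qquad\text{on }J_j\cap\mathcal I. \tag{18}$$

**Step 2: Bound the dominant component.** Suppose that $J_{j-1}\cup J_j\subset\mathcal I$, and put $\mu_j=\int_{J_{j-1}\cup J_j}\rho h$. Since $|\dot x|\le\rho h$, any two values of $x$ on this union differ by at most $\mu_j$. For $t\in J_j$ and $i\in\{j-1,j\}$,
$$W_ix(t)=\int_{J_i}\psi\psi^\top x(\tau)\,d\tau+\int_{J_i}\psi\psi^\top\big(x(t)-x(\tau)\big)\,d\tau .$$
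Hence $|W_ix(t)|\le(1+\beta)\mu_j$. The largest eigenvalue of $W_i$ is at least $1/n$, so
$$|d_i^\top x(t)|\le n(1+\beta)\mu_j.$$

When $\alpha_j>0$ and $0\le\tau\le1$,
$$v(t_j+\tau)=\frac{\sin((1-\tau)\alpha_j)\,d_{j-1}+\sin(\tau\alpha_j)\,d_j}{\sin\alpha_j}.$$
At all other times in $J_j$, and whenever $\alpha_j=0$, one has $v=d_j$. Thus $v$ and $\dot v$ are combinations of $d_{j-1}$ and $d_j$ with coefficients of modulus at most $\pi/2$. This gives $A_j\le C\mu_j$.

**Step 3: Sum over windows.** Since $p^*\ge2$, interpolation in (7) gives $\|\rho\|_{p^*,J_i}\le\sqrt\beta$. By Hölder's inequality,
$$A_j^p\le C\int_{J_{j-1}\cup J_j}h^p .$$
At most three windows meeting $\mathcal I$ are not covered by Step 2. For them, $A_j\le3\sup_{\mathcal I}|x|$. Therefore $\sum_jA_j^p$ is bounded by the right side of (8). Finally, $\int_{J_j}(\rho+\chi)^p\le2(B_1+1)$, so (18) proves Lemma 2.

**Step 4: Prove Lemma 3.** Normalize $\sup_{\mathcal I}|x|=1$. The solution is a level-1 path with $u=-K\phi^\top x$ or $u=K^\top\phi^\top x$. Its cost is bounded in $L^2$ by (4).

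Apply Lemma 2 repeatedly with $p=2$. The resulting level-$i$ path is $x_i=V_{i-1}^\top x$, and it satisfies $\|u_i\|_{2,\mathcal I}\le C$. For $i\le r$, its dominant component $a_i$ satisfies
$$\sum_{J\text{ of level }i}\ \sup_{J\cap\mathcal I}a_i^2\le C.$$
Now $|P_lx|^2=a_1^2+\dots+a_l^2$, and every level-$l$ window is a union of level-$i$ windows for $i\le l$. This proves (9). Integrating $\dot x_{l+1}=\psi_{l+1}u_{l+1}$ and applying the Cauchy–Schwarz inequality proves (10). ∎

For the remaining proofs, fix

$$M=\lceil16nC_0\rceil,\qquad L=(M+2)\beta,\qquad \eta=\frac1{16C_0^2}. \tag{19}$$

By (7), for $l\le r$, an interval with $E_l\ge L$ contains at least $M$ whole level-$l$ windows.

### C. Proof of Theorem 1

**Step 1: Prove (11).** Suppose that $E_l(s,t)\ge L$. Apply (9) to the $n$ columns of $X(\cdot,s)$. At the left endpoint $\tau$ of one of the $M$ windows,
$$|P_l(\tau)X(\tau,s)|^2\le nC_0/M\le1/16.$$
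Thus $X(\tau,s)$ is within $1/4$ of a matrix of rank at most $n-l$. The same holds for $X(t,s)$, because $X(t,\tau)$ is a contraction. Hence $\sigma_l(t,s)\le1/4$.

The product of the $n-l+1$ largest singular values is the norm of an exterior power, so it is submultiplicative. It is at most $1/4$ on each interval just considered, and at most one on every interval. Splitting a general interval gives
$$\sigma_l(t,s)^{\,n-l+1}\le4^{-\lfloor E_l(s,t)/L\rfloor},$$
which proves (11).

**Step 2: Prove (12).** Let $x(s)$ be a unit vector in $\operatorname{Im}V_{l-1}(s)$, a subspace of dimension $n-l+1$. By (10),
$$|x(t)|\ge|V_{l-1}(t)^\top x(t)|\ge1-C_0\sqrt{E_l(s,t)}.$$
The minimax principle for singular values gives (12).

**Step 3: Prove statements 1 and 2.** Statement 1 is trivial for $r=0$. Otherwise, let $t\to\infty$ in (9) with $l=r$. The series converges, so its terms tend to zero. This proves statement 1.

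The matrices $X(t,s)^\top X(t,s)$ decrease to a limit as $t\to\infty$. Its kernel consists of the initial errors that converge to zero. By (11), the kernel has dimension at least $r$.

If $r<n$, then $\rho_{r+1}\in L^2$. For large $s$, (12) gives $\sigma_{r+1}(t,s)\ge1/2$ for all $t\ge s$, so the dimension is exactly $r$. The invertible transition matrices map these kernels onto one another. The dimension is therefore $r$ at every initial time.

**Step 4: Prove statement 4.** Choose $s_0$ with $E_{r+1}(s_0,\infty)\le\eta$, and let $x$ be a free solution tending to zero. Apply (10) on $[\tau,t]$ and let $t\to\infty$. For $\tau\ge s_0$, this gives $|V_r^\top x(\tau)|\le|x(\tau)|/4$, and hence $|P_rx(\tau)|\ge|x(\tau)|/2$.

If $s\ge s_0$ and $E_r(s,t)\ge L$, then (9) and the monotonicity of $|x|$ give
$$M|x(t)|^2/4\le C_0|x(s)|^2.$$
Thus $|x(t)|\le|x(s)|/2$. Iteration gives the exponential bound after $s_0$, and the interval $[0,s_0]$ changes only the prefactor. ∎

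### D. Proof of Theorem 2

**Step 1: Reduce to one inequality.** Consider the property

$$\|\phi^\top x\|_{p,\mathcal I}\le C\sup_{\mathcal I}|x|\qquad\text{for all compact intervals }\mathcal I. \tag{20}$$

Statement 2 is (20) for all free solutions. The contribution of the noise to $y^\top\tilde\theta(t)$ is
$$\int_0^t\big(K^\top\phi^\top X(t,\tau)^\top y\big)^\top\varepsilon\,d\tau .$$
The norm of this functional on $L^{p^*}$ is the $L^p$ norm of its kernel. Both $K$ and $K^{-1}$ are bounded. By the uniform boundedness principle, statement 1 is therefore (20) for all adjoint solutions.

Steps 2–5 show that (13) is equivalent to (20) for free solutions. Step 6 treats the adjoint.

**Step 2: Derive (13) from (20).** Use induction on $l$, and suppose that (13) holds below level $l$. By (7), Lemma 2 applies with exponent $p$ at those levels. Together with (20), it gives

$$\|\psi_l^\top V_{l-1}^\top x\|_{p,\mathcal I}\le C\sup_{\mathcal I}|x| \tag{21}$$

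for every free solution. Take $\mathcal I=[s,t]$ with $E_l(s,t)\le\eta$, and put
$$Z(\tau)=V_{l-1}(\tau)^\top X(\tau,s)V_{l-1}(s).$$
By (10), $\|Z-I\|\le1/4$ on $\mathcal I$, so $\rho_l\le2|\psi_l^\top Z|$. Applying (21) column by column gives $\int_{\mathcal I}\rho_l^p\le C$. A general interval splits into at most $1+E_l/\eta$ such intervals. This proves (13) at level $l$.

**Step 3: Introduce a forced equation.** Assume (13) from now on. Consider

$$\dot x=-\phi K\phi^\top x+Gw,\qquad G=[\,\phi\ \ \ \chi_1V_0v_1\ \cdots\ \chi_rV_{r-1}v_r\,]. \tag{22}$$

Let $y$ be an adjoint solution on $[s,t]$ with $|y(t)|=1$. Then $G^\top y$ is uniformly bounded. It is also bounded in $L^2$ by (4) and (9), because $|v_l^\top V_{l-1}^\top y|\le|P_ly|$ and $\chi_l$ has integral one on each level-$l$ window. It is therefore bounded in $L^{p^*}$. Variation of constants and Hölder's inequality give

$$|x(t)-X(t,s)x(s)|\le C\|w\|_{p,[s,t]}. \tag{23}$$

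The added columns of $G$ allow (22) to follow the moving frame. For a constant $\zeta\in\mathbb R^{n-l}$, put $g_i=\dot v_i^\top U_i\cdots U_l\zeta$. By (6) and (17),

$$\psi_{l+1}^\top\zeta=\mathrm{col}(\phi^\top V_l\zeta,g_1,\dots,g_l),\qquad \dot V_l\zeta=-\sum_{i=1}^l\chi_iV_{i-1}v_ig_i. \tag{24}$$

Hence $V_l\zeta$ solves (22) with the input $w_\zeta=\mathrm{col}(K\phi^\top V_l\zeta,-g_1,\dots,-g_l,0)$, and

$$|w_\zeta|+|\phi^\top V_l\zeta|\le C\rho_{l+1}|\zeta|. \tag{25}$$

**Step 4: Obtain a contraction.** Suppose that $1\le l\le r$, $E_l(s,t)\ge L$ and $E_{l+1}(s,t)\le\eta$. Let $x$ be a free solution starting from a unit vector in $\operatorname{Im}P_l(s)$. By (9), $|P_lx|\le1/4$ at some time in $[s,t]$. By (10), $|V_l^\top x|\le1/4$ throughout this interval. Since $|x|$ is nonincreasing,

$$\|X(t,s)P_l(s)\|\le1/2. \tag{26}$$

**Step 5: Derive (20) from (13).** The claim is that, for $l=0,\dots,r$, every solution of (22) on $\mathcal I=[s,t]$ satisfies

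$$\int_{\mathcal I}|\phi^\top x|^p\le C\big(1+E_{l+1}(s,t)\big)\big(|x(s)|+\|w\|_{p,\mathcal I}\big)^p. \tag{27}$$

For $l=0$, this follows from (23) and from (13) at level 1.

Suppose that it holds for $l-1$. Normalize $|x(s)|+\|w\|_{p,\mathcal I}=1$, so that $\sup_{\mathcal I}|x|\le C$ by (23). The interval splits into at most $1+E_{l+1}/\eta$ pieces on which $E_{l+1}\le\eta$. It suffices to bound the integral by a constant on each piece. Assume therefore that $E_{l+1}(s,t)\le\eta$. Condition (13) then gives $\int_{\mathcal I}\rho_{l+1}^p\le C$.

Divide $\mathcal I$ into consecutive blocks $\mathcal I_i=[s_i,s_{i+1}]$ with $E_l=L$, except that the last may have smaller energy. On $\mathcal I_i$, put
$$\zeta_i=V_l(s_i)^\top x(s_i),\qquad y_i=x-V_l\zeta_i.$$
The function $y_i$ solves (22) with input $w-w_{\zeta_i}$ and initial value $P_l(s_i)x(s_i)$. Define
$$\pi_i=|P_l(s_i)x(s_i)|,\qquad \omega_i=\|w-w_{\zeta_i}\|_{p,\mathcal I_i}.$$
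By (25), $\sum_i\omega_i^p\le C$. Since $P_lx=P_ly_i$, inequalities (23) and (26) give
$$\pi_{i+1}\le|y_i(s_{i+1})|\le\tfrac12\pi_i+C\omega_i$$
for every block but the last. Summing this geometric recursion in $\ell^p$ gives $\sum_i\pi_i^p\le C$, where $i$ ranges over the blocks.

Apply the induction hypothesis to $y_i$, using $E_l\le L$ on each block. Together with (25), it gives
$$\|\phi^\top x\|_{p,\mathcal I_i}\le C\big(\pi_i+\omega_i+\|\rho_{l+1}\|_{p,\mathcal I_i}\big).$$
Summing the $p$th powers proves (27).

Finally, take $l=r$ and $w=0$. Since $\rho_{r+1}\in L^2$, inequality (20) follows.

**Step 6: Treat the adjoint.** Repeat Steps 2–5 from right to left, with the same windows and frames. Equation (22) is replaced by $-\dot x=-\phi K^\top\phi^\top x+Gw$, and the signs of the $g_i$ in $w_\zeta$ are reversed. Free and adjoint solutions exchange roles, as do $K$ and $K^\top$.

Those steps use only (4), (7), (24), Lemmas 2 and 3, and the decrease of the norm in the direction of solution. All of these hold in both time directions. Hence (13) is also equivalent to (20) for adjoint solutions. ∎

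### E. Proof of Corollary 1

Condition (13) gives $\rho_{r+1}\in L^1$. By (24), $V_r(t)$ converges to some $V$. Thus $P_r(t)\to\varPhi=I-VV^\top$.

By Theorem 2, free solutions have integrable derivatives, so $X(\infty,s)=\lim_{t\to\infty}X(t,s)$ exists. Theorem 1 gives $\varPhi X(\infty,s)=0$. Inequality (10) gives $V^\top X(\infty,s)-V_r(s)^\top\to0$ as $s\to\infty$. Hence $X(\infty,s)\to I-\varPhi$.

The adjoint form of (20) gives $\int_0^t\|X(t,\tau)\phi K\|\,d\tau\le C$. Therefore
$$|\tilde\theta(t)-X(t,s)\tilde\theta(s)|\le C\sup_{\tau\ge s}|\varepsilon(\tau)|.$$
Apply $\varPhi$, let $t\to\infty$, and then let $s\to\infty$. This proves the stated bound.

By Fatou's lemma, $X(\infty,\cdot)\phi K$ is integrable. Consequently,
$$X(\infty,t)\tilde\theta(t)=X(\infty,0)\tilde\theta(0)+\int_0^tX(\infty,\tau)\phi K\varepsilon\,d\tau$$
converges. Since $\tilde\theta$ is bounded, $(I-\varPhi)\tilde\theta$ has the same limit. ∎

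### F. Proof of Theorem 3

**Step 1: Separate the average from the disagreement.** Put $x_i=\hat\theta_i-\theta$, and take $\xi$ from Lemma 1. Define
$$\bar x=\sum_i\xi_ix_i,\qquad \Delta=\mathrm{col}(x_1-x_N,\dots,x_{N-1}-x_N).$$
Each $x_i-\bar x$ is a linear function of $\Delta$ with bounded Lipschitz coefficients. Define $e,f,g\in\mathbb R^N$ by
$$e_i=\phi_i^\top\bar x-\varepsilon_i,\qquad f_i=\gamma_i\big(e_i+\phi_i^\top(x_i-\bar x)\big),\qquad g_i=\xi_if_i.$$
Then (14) becomes
$$\dot{\bar x}=-\phi g,\qquad \dot\Delta=-\Lambda\Delta-Rf$$
with bounded matrices $\Lambda(t)$ and $R(t)$. By Lemma 1, the transition matrix $Y_\Delta$ of $\dot\Delta=-\Lambda\Delta$ decays uniformly exponentially.

**Step 2: Construct a storage function.** From $\dot\xi^\top=\xi^\top\mathcal L$,
$$\frac{d}{dt}\,\frac12\sum_i\xi_i|x_i|^2=-\frac12\sum_{i,j}\xi_ia_{ij}|x_i-x_j|^2-\sum_ig_i\phi_i^\top x_i .$$
Subtract the derivative of $|\bar x|^2/2$. The weighted variance $H_0=\frac12\sum_i\xi_i|x_i-\bar x|^2$ then satisfies
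$$\dot H_0\le e^\top g-\sum_i\xi_if_i^2/\gamma_i,\qquad H_0\asymp|\Delta|^2.$$
The quadratic form $H_1=\int_t^\infty|Y_\Delta(\tau,t)\Delta|^2d\tau$ satisfies
$$\dot H_1\le-|\Delta|^2+C|\Delta||f|.$$
Take $H=H_0+\mu H_1$ with a small constant $\mu>0$. Young's inequality and $|e|\le C(|f|+|\Delta|)$ give

$$e^\top g-\dot H\ge c\big(|e|^2+|\Delta|^2\big). \tag{28}$$

For almost every $t$, this is an algebraic inequality valid for all $(e,\Delta)$, since the state and the noise value are arbitrary.

**Step 3: Rewrite the network as one gradient law.** Write $H=\frac12\Delta^\top Q(t)\Delta$. The matrix $Q$ is bounded, Lipschitz and uniformly positive definite, and so is $Q^{1/2}$. Put $\zeta=Q^{1/2}\Delta$. The relations in Step 1 define a bounded matrix $\mathcal K(t)$ through
$$\mathrm{col}(g,-\dot\zeta)=\mathcal K\,\mathrm{col}(e,\zeta).$$
By (28), $\mathcal K+\mathcal K^\top\ge cI$. With $\mathbf x=\mathrm{col}(\bar x,\zeta)$ and $\Psi=\mathrm{diag}(\phi,I_{n(N-1)})$,

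$$\dot{\mathbf x}=-\Psi\mathcal K\Psi^\top\mathbf x+\Psi\mathcal K\,\mathrm{col}(\varepsilon,0). \tag{29}$$

This is an instance of (3), and $|\mathbf x|\asymp|\tilde\Theta|$.

**Step 4: Prove statement 1.** With the weighting $I$ in place of $\mathcal K$, the free system for $\Psi$ splits into the system for $\phi$ and $\dot\zeta=-\zeta$. By Theorems 1 and 2, $\Psi$ has excitation rank $r+n(N-1)$, and it satisfies (13) exactly when $\phi$ does. Applying Theorem 1 to (29) gives the stated codimension.

Let $r=n$. By (11) and (7), the split system has transition norm at most $1/2$ whenever $E_n(s,t)$ exceeds a fixed constant. By (12) applied to $\Psi$, each such interval carries energy at least $c$ at level $nN$ of $\Psi$. That energy is therefore at least $cE_n(s,t)-C$ on every interval. Inequality (11) applied to (29) gives the rate.

**Step 5: Prove statement 2.** Sufficiency follows from Theorem 2 for (29). Necessity needs an additional argument, because noise enters only the first block.

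Let $\mathrm{col}(\bar y,\zeta^*)$ be an adjoint solution of (29) on $[0,t]$ with unit terminal norm. Put $e^*=\phi^\top\bar y$, and define $g^*$ by
$$\mathrm{col}(g^*,\dot\zeta^*)=\mathcal K^\top\mathrm{col}(e^*,\zeta^*).$$
If all noises in $L^{p^*}$ give bounded estimates, the uniform boundedness principle gives $\|g^*\|_{p,[0,t]}\le C$.

The upper left block of $\mathcal K^\top$ has a bounded inverse, so $e^*$ is a bounded linear function of $(g^*,\zeta^*)$. Eliminating $e^*$ gives a linear equation for $\zeta^*$, with bounded coefficients and input $g^*$. For zero input, the positivity of $\mathcal K$ gives $\zeta^{*\top}\dot\zeta^*\ge c|\zeta^*|^2$. This equation is thus uniformly exponentially stable in backward time.

It follows that $\zeta^*$, and then $e^*$, are uniformly bounded in $L^p$. This is (20) for the adjoint of (29). Hence $\Psi$ satisfies (13), and so does $\phi$. ∎

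### G. Proof of Proposition 1

Put $\lambda_j=\lambda_{\min}(W_j)$, and omit the level index $n-1$. After the rotation in $J_j$, the single column $U$ is a unit eigenvector for $\lambda_j$. Throughout $J_j$, it is within $\alpha_j$ of that vector. By (7),
$$\Big|\,\|U^\top\psi\|_{2,J_j}-\sqrt{\lambda_j}\,\Big|\le\sqrt\beta\,\alpha_j,\qquad \|U^\top\dot v\|_{2,J_j}=\alpha_j.$$
Hence $\int_{J_j}\rho_n^2\asymp\lambda_j+\alpha_j^2$.

Also $W_j\ge\frac12d_jd_j^\top$. Using this for the lower bound, and a unit vector orthogonal to $d_j$ for the upper bound, gives
$$\max\Big\{\lambda_j,\frac{1-\cos\alpha_j}{2}\Big\}\le\lambda_{\min}(W_{j-1}+W_j)\le\lambda_{j-1}+\lambda_j+\beta\alpha_j^2 .$$
The series (15) therefore diverges exactly when $\rho_n\notin L^2$. ∎
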